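\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{result}[theorem]{Result}

\title{EFX Allocations for Additive Chores: \\ The Threshold Is Exactly $2n$ for Six or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many indivisible chores can be divided among $n$ agents with additive costs before EFX allocations cease to be guaranteed?
Kobayashi, Mahara, and Sakamoto proved existence for at most $2n$ chores, whereas the counterexamples of He and Tao for general $n$ have more than $3n$ chores.
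We close this gap for every $n\ge 6$ by showing that EFX allocations of $m$ chores are guaranteed if and only if $m\le 2n$.
In detail, we prove the following.
(i) For $n\ge 6$, there is an instance with $2n+1$ chores and two types of agents that has no EFX allocation.
(ii) For $n\ge 4$, there is such an instance with $2n+2$ chores in which $n-2$ agents have the same cost function.
(iii) If all agents agree on a set of $n-1$ costliest chores, then an EFX allocation of $2n+1$ chores exists and can be computed in polynomial time; for $n\ge 6$, this fails with $2n+3$ chores.
For $n\ge 4$, the only sizes at which the general existence question is left open are $(n,m)=(4,9)$ and $(5,11)$.
\end{abstract}

\section{Introduction}
Discrete fair division asks how a set $M$ of $m$ indivisible items should be shared among a set $N=\{1,\ldots,n\}$ of agents whose preferences differ.
This paper is about {\it chores}, that is, items that nobody wants but that must all be assigned.
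The burden of a set of chores on agent $i$ is measured by a cost function $c_i$, which we take to be additive.

An allocation without any envy need not exist, since even one chore has to be given to somebody.
One therefore asks that envy disappear once a single item is removed.
If it suffices to remove {\it some} chore from the envious agent (EF1), then a fair allocation always exists~\cite{BSV}.
The picture changes if the removal of {\it any} chore has to suffice.

\paragraph{Existence of EFX allocations of chores}
Envy-freeness up to any item (EFX) was introduced for goods by Caragiannis et al.~\cite{CKMPSW}.
For chores, it requires of an allocation $(A_1,\ldots,A_n)$ that $c_i(A_i\setminus\{e\})\le c_i(A_j)$ whenever $i,j\in N$ and $e\in A_i$.
Kobayashi, Mahara, and Sakamoto~\cite{KMS} proved that an EFX allocation exists if $m\le 2n$, and Garg, Murhekar, and Qin~\cite{GMQ} later gave another proof.
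The paper~\cite{KMS} also establishes existence for any number of chores when $n-1$ agents rank the chores in the same way, which extends the case of $n$ such agents due to Li, Li, and Wu~\cite{LLW}.
For three agents, Zhang~\cite{Zhang} went beyond $2n$ with a computer-assisted proof of existence for seven and eight chores.

\paragraph{Non-existence of EFX allocations of chores}
Christoforidis and Santorinaios~\cite{CS} found an instance with superadditive costs and no EFX allocation.
He and Tao~\cite{HT} then constructed additive counterexamples for all $n\ge 4$.
Their instances have two types of agents, in groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and they have $n+1+4\lceil n/2\rceil\ge 3n+1$ chores.
For four agents, Qin et al.~\cite[Theorem~D.1]{QFLLC} gave a counterexample with ten chores instead of thirteen.
For general $n$, to our knowledge, the range $2n<m\le 3n$ has been open.
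Zhang~\cite[Section~6]{Zhang} points out in particular that the examples of~\cite{HT} do not settle $m=2n+1$ and $m=2n+2$.

\subsection{Our Results}
Our main result turns the sufficient condition $m\le 2n$ of~\cite{KMS} into a characterization when there are at least six agents.
Two further results concern restricted classes of instances.
All costs are additive.

\begin{result}[Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}]\label{res:1}
Let $n\ge 6$.
Every instance with $n$ agents and $m$ chores has an EFX allocation if and only if $m\le 2n$.
For each $m\ge 2n+1$, there is a counterexample with positive costs and two types of agents, for any prescribed division of the agents into two groups of at least three.
\end{result}

\begin{result}[Theorem~\ref{thm:n-2}]\label{res:2}
For all $n\ge 4$ and $m\ge 2n+2$, there is an instance without an EFX allocation in which $n-2$ agents share one cost function and the other two share another.
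\end{result}

\begin{result}[Theorems~\ref{thm:top} and~\ref{thm:topneg}]\label{res:3}
If all agents agree on a set of $n-1$ costliest chores and $m\le 2n+1$, then an EFX allocation exists and can be computed in polynomial time.
For every $n\ge 6$, some instance with this agreement and $2n+3$ chores has no EFX allocation.
\end{result}

In Result~\ref{res:1}, the ``if'' direction is the theorem of~\cite{KMS} and the ``only if'' direction is new.
It shows that the extension beyond $2n$ chores known for three agents has no analogue for six or more.

Result~\ref{res:2} shows that the second theorem of~\cite{KMS} is also best possible for every $n\ge 4$: the $n-1$ agents with a common ranking cannot be replaced by $n-2$, even if their costs coincide.
For $n=4$, this conclusion already follows from~\cite{HT}, and ten chores were already achieved in~\cite{QFLLC}.
Results~\ref{res:1} and~\ref{res:2} together decide whether EFX allocations are guaranteed for all $n\ge 4$ and all $m$, except for $(n,m)=(4,9)$ and $(5,11)$.
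We do not settle these two cases, nor the existence question for three agents.

The counterexamples of He and Tao satisfy the agreement assumed in Result~\ref{res:3}.
Thus Result~\ref{res:3} shows that examples of their kind can be shrunk to $2n+3$ chores when $n\ge 6$, but never to $2n+1$.
Whether $2n+2$ is possible in this class is left open.

All our counterexamples use a framework from~\cite{HT}, in which $n-1$ chores are large for everybody and each of two groups of agents has its own set of cheap chores.
The idea of asking whether some bundle is cheaper than a large chore is also theirs.
In fact, the three sets of chores in Section~\ref{sec:main} have the same sizes as in the bi-valued instance of~\cite[Theorem~2]{HT}, which has EFX allocations but no Pareto-optimal one among them.
Our contribution is a choice of costs that rules out all EFX allocations.
None of our proofs relies on computation.

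\subsection{Related Work}

\paragraph{EFX with few goods}
The corresponding question for goods has been studied for monotone valuations.
Mahara~\cite{Mahara} proved existence for at most $n+3$ goods, and Akrami et al.~\cite{AMMMSSW} gave non-additive counterexamples, beginning with three agents and eight goods.

\paragraph{Restricted costs}
EFX allocations of any number of additive chores exist when there are two types of chores~\cite{ALRS}.
They also exist for three agents with personalized bi-valued costs~\cite{KMS}, for four agents with bi-valued costs~\cite{HT}, and for three agents whose cost matrix has rank at most two~\cite{ZhangRank}.

\paragraph{Approximate EFX allocations}
An allocation is $\alpha$-EFX if the EFX inequalities hold after their right-hand sides are multiplied by $\alpha$.
For additive chores, a constant $\alpha$ was first obtained in~\cite{GMQ}, and Garg and Murhekar~\cite{GM} achieved $\alpha=2$.
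The ten-chore instance of~\cite{QFLLC} has no $1.1$-EFX allocation.

\subsection{Organization}
Section~\ref{sec:pre} fixes the notation and collects the facts shared by our counterexamples.
Section~\ref{sec:main} gives the instance with $2n+1$ chores.
Section~\ref{sec:n-2} treats the case of $n-2$ identical agents, and Section~\ref{sec:top} treats agents who agree on the costliest chores.

\section{Preliminaries}\label{sec:pre}
An {\it instance} consists of a set $N=\{1,\ldots,n\}$ of agents, a set $M$ of $m$ chores, and a cost $c_i(e)\ge 0$ for each $i\in N$ and $e\in M$.
For $S\subseteq M$ we put $c_i(S)=\sum_{e\in S}c_i(e)$, and we abbreviate $S\setminus\{e\}$ and $S\cup\{e\}$ to $S\setminus e$ and $S\cup e$.
An {\it allocation} $A=(A_1,\ldots,A_n)$ is a partition of $M$ into $n$ possibly empty {\it bundles}, where agent $i$ {\it holds} $A_i$.
It is {\it EFX} if $c_i(A_i\setminus e)\le c_i(A_j)$ for all $i,j\in N$ and $e\in A_i$.
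Bundles of two and three chores are called {\it pairs} and {\it triples}, and a chore $e$ is {\it alone} if $\{e\}$ is a bundle.

The only earlier result used in our proofs is the following.

\begin{theorem}[{\cite[Theorem~3.1]{KMS}}]\label{thm:KMS}
Every instance with additive costs and $m\le 2n$ has an EFX allocation, and one can be computed in polynomial time.
\end{theorem}

A counterexample can be enlarged by adding cheap chores.

\begin{observation}\label{ob:pad}
Suppose that an instance with integer costs has no EFX allocation.
Then it still has none after we add $k$ chores that cost $1/(k+1)$ each to every agent.
\end{observation}
\begin{proof}
Suppose that $A$ is an EFX allocation of the enlarged instance, and let $A'$ be its restriction to the original chores.
For $i,j\in N$ and $e\in A'_i$, we have
$c_i(A'_i\setminus e)\le c_i(A_i\setminus e)\le c_i(A_j)<c_i(A'_j)+1$.
By integrality $A'$ is EFX, a contradiction.
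\end{proof}

\paragraph{Two-group instances}
For $t\in\{1,2\}$, write $\bar t=3-t$.
In a {\it two-group instance}, the agents are divided into groups $1$ and $2$, and the $n_t$ agents of group $t$ share a cost function $d_t$ that is positive on every chore.
The chores are partitioned as $M=L\cup P_1\cup P_2$, and there is a number $r$ such that, for $t=1,2$,
\begin{equation}\label{eq:frame}
|L|=n-1,\qquad d_t(e)=r \ \text{ for all } e\in L,\qquad d_t(P_t)<r<d_t(P_{\bar t}).
\end{equation}
We call the chores in $L$ {\it large}.
A group holds a bundle or a chore if one of its members does.
For a given allocation $A$, define
$$
\tau_t=\min_{j\in N} d_t(A_j)\qquad (t=1,2).
$$

\begin{observation}\label{ob:basic}
Every EFX allocation of a two-group instance has the following properties.
\begin{enumerate}
\item[(i)] If group $t$ holds a bundle $B$, then $d_t(S)\le\tau_t$ for every $S\subsetneq B$.
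In particular, if group $t$ holds a chore $e$ with $d_t(e)>\tau_t$, then $e$ is alone.
\item[(ii)] No bundle is empty.
\item[(iii)] If $\tau_t\ge r$, then every bundle contains a chore outside $P_t$.
\item[(iv)] $\max\{\tau_1,\tau_2\}\ge r$.
\end{enumerate}
\end{observation}
\begin{proof}
(i) The set $S$ is contained in $B\setminus e$ for some $e\in B$, so this follows from the EFX condition.

(ii) Both $P_1$ and $P_2$ are nonempty by (\ref{eq:frame}), so $m>n$ and some group $t$ holds a bundle of at least two chores.
Costs are positive, so (i) gives $\tau_t>0$.

(iii) This follows from $d_t(P_t)<r$.

(iv) If $\tau_1,\tau_2<r$, then all $n-1$ large chores are alone by (i), and the remaining bundle is $P_1\cup P_2$.
If group $t$ holds it, then (i) gives $\tau_t\ge d_t(P_{\bar t})>r$, a contradiction.
\end{proof}

Below, properties (i)--(iv) always refer to Observation~\ref{ob:basic}.

\section{Non-existence of EFX with $2n+1$ Chores}\label{sec:main}
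This section is devoted to our main theorem.

\begin{theorem}\label{thm:main}
Let $n_1,n_2\ge 3$, $n=n_1+n_2$, and $m\ge 2n+1$.
There is an instance with $m$ chores and positive additive costs, in which $n_1$ agents share one cost function and $n_2$ agents share another, that has no EFX allocation.
\end{theorem}

Together with Theorem~\ref{thm:KMS}, it yields the exact threshold.

\begin{corollary}\label{cor:iff}
Let $n\ge 6$.
Every instance with $n$ agents, $m$ chores, and additive costs has an EFX allocation if and only if $m\le 2n$.
\end{corollary}

\paragraph{The instance}
Put $r=7\max\{n_1,n_2\}-10$, so that $r\ge 11$, and let $L$ be a set of $n-1$ chores.
For $t=1,2$, let $P_t$ be the disjoint union of a set $T_t=\{y_t,z_t,z'_t\}$ and a set $S_t$ of $n_t-2$ chores, and fix a chore $u_t\in S_t$.
The costs are given in Table~\ref{tab:main}.
Since $|P_t|=n_t+1$, there are $2n+1$ chores.
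Since $d_t(P_t)=7n_t-11<r$, this is a two-group instance.
Note that every chore outside $P_t$ costs at least $r$ to group $t$.

\begin{table}[htb]
\centering
\begin{tabular}{c|cccccc}
 & $T_t$ & $S_t$ & $L$ & $u_{\bar t}$ & $y_{\bar t}$ & $P_{\bar t}\setminus\{u_{\bar t},y_{\bar t}\}$\\ \hline
group $t$ & $1$ & $7$ & $r$ & $r+3$ & $r+6$ & $3r$
\end{tabular}
\caption{The cost of each single chore to group $t$.}
\label{tab:main}
\end{table}

\begin{example}
For $n_1=n_2=3$, we obtain six agents and thirteen chores with the following costs.
\begin{center}
\upshape
\begin{tabular}{c|c|cccc|cccc}
 & five large chores & $z_1$ & $z'_1$ & $y_1$ & $u_1$ & $z_2$ & $z'_2$ & $y_2$ & $u_2$\\ \hline
agents $1,2,3$ & $11$ each & $1$ & $1$ & $1$ & $7$ & $33$ & $33$ & $17$ & $14$\\
agents $4,5,6$ & $11$ each & $33$ & $33$ & $17$ & $14$ & $1$ & $1$ & $1$ & $7$
\end{tabular}
\end{center}
\end{example}

\paragraph{Overview}
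The costs $r+3$ and $r+6$ serve two purposes.
Suppose first that only group $2$ sees a bundle cheaper than a large chore.
We show that group $2$ is then confined to $P_2$ and leaves $u_2$ or $y_2$ alone.
These chores are cheap enough for group $1$ that it cannot carry all the remaining chores.
Suppose next that neither group sees such a bundle.
Then some group $t$ must hold $u_{\bar t}$ or $y_{\bar t}$ in a larger bundle.
These chores are costly enough that group $t$ then needs a triple and has to pass $y_t$ to the other group.
The other group needs a triple in turn, but there are only enough chores for one.

\begin{lemma}\label{lem:one}
The instance has no EFX allocation with $\tau_t\ge r>\tau_{\bar t}$ for some $t\in\{1,2\}$.
\end{lemma}
\begin{proof}
The construction treats the two groups in the same way, so it suffices to consider an EFX allocation with $\tau_1\ge r>\tau_2$.
Call a chore {\it heavy} if it lies outside $P_1$.
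Each heavy chore costs at least $r$ to group $1$, and each bundle contains one by (iii).

We first locate the chores of $L\cup P_1$.
They cost more than $\tau_2$ to group $2$, so by (i) group $2$ can hold such a chore only if it is alone.
No chore of $P_1$ is alone, and hence group $1$ holds all of $P_1$.
As $|P_1|=n_1+1$, some bundle of group $1$ contains two chores of $P_1$ in addition to a heavy chore.
Thus $\tau_1\ge r+1$ by (i), and so no large chore is alone.
It follows that group $1$ holds all of $L\cup P_1$, and that the bundles of group $2$ are $n_2$ nonempty subsets of $P_2$.

We next show that $u_2$ or $y_2$ is alone.
Recall that $|P_2|=n_2+1$.
If all bundles of group $2$ are singletons, then they miss only one chore of $P_2$, and the assertion holds.
Otherwise they partition $P_2$ into one pair and $n_2-1$ singletons.
One of the three chores of $T_2$ is then alone, so $\tau_2=1<d_2(u_2)$, and $u_2$ is alone by (i).
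In both cases,
$$
\tau_1\le r+6 .
$$

By (i), this bound has two consequences for a bundle $B$ of group $1$.
\begin{enumerate}
\item[(a)] If $B$ contains two heavy chores, then it contains nothing else, because $2r>r+6$.
\item[(b)] If $B$ contains a chore of $S_1$, then it contains no other chore of $P_1$, because a chore of $S_1$ and a heavy chore together cost at least $r+7$.
\end{enumerate}
By (b), the chores of $S_1$ occupy $n_1-2$ bundles and those of $T_1$ occupy at least one more.
So at least $n_1-1$ of the $n_1$ bundles of group $1$ meet $P_1$.
By (a), each bundle of group $1$ that meets $P_1$ has just one heavy chore, and any other bundle of group $1$ has at most two.
Hence group $1$ holds at most $n_1+1$ heavy chores.
But it holds all of $L$, and $|L|=n_1+n_2-1\ge n_1+2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:both}
The instance has no EFX allocation with $\tau_1\ge r$ and $\tau_2\ge r$.
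\end{lemma}
\begin{proof}
Consider such an allocation.
Since $|L|=n-1$, some bundle $B^*$ has no large chore, and by (iii) it meets both $P_1$ and $P_2$.
The group holding $B^*$ values one of its chores at $r+3$ or more, so $\max\{\tau_1,\tau_2\}\ge r+3$ by (i).
Hence no large chore is alone.
By (iii), no chore of $P_1\cup P_2$ is alone either.
As there are $2n+1$ chores and no empty bundles, the allocation consists of one triple and $n-1$ pairs.

Let $t\in\{1,2\}$.
Only $n_{\bar t}-1<n-1$ chores cost $3r$ to group $t$, so some pair contains none of them.
Therefore $\tau_t\le (r+3)+(r+6)<3r$.
Since no chore is alone, (i) shows that group $t$ holds no chore of $P_{\bar t}\setminus\{u_{\bar t},y_{\bar t}\}$.
This is true for both groups, and so group $t$ holds $z_t$ and $z'_t$.

\begin{claim}\label{cl:triple}
If group $t$ holds a chore of $P_{\bar t}$, then group $t$ holds the triple and group $\bar t$ holds $y_t$.
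\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:triple}]
Let $x$ be the chore of largest $d_t$-cost held by group $t$.
Then $x\in\{u_{\bar t},y_{\bar t}\}$, and by Table~\ref{tab:main} every other chore held by group $t$ has $d_t$-cost at most $d_t(x)-3$.
Moreover, $\tau_t\ge d_t(x)$ by (i), because $x$ is not alone.

Let $B$ be a bundle of group $t$ that meets $T_t$ and does not contain $x$.
Recall that $|B|\le 3$.
If $B$ had at most one chore outside $T_t$, then we would get $d_t(B)\le (d_t(x)-3)+2<\tau_t$, which is impossible.
So $B$ is the triple, and it contains exactly one chore of $T_t$.

Consequently, if $x$ lies in the triple, then no other bundle of group $t$ meets $T_t$, and group $t$ holds at most two chores of $T_t$.
If $x$ lies in a pair, then group $t$ holds at most one chore of $T_t$ in that pair, at most one in the triple, and none elsewhere.
In either case group $t$ holds at most two chores of $T_t$, and it can hold two only if it holds the triple.
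Since it holds $z_t$ and $z'_t$, it holds the triple and does not hold $y_t$.
\end{proof}

Let $t$ be the group that holds $B^*$.
By Claim~\ref{cl:triple}, group $t$ holds the triple and group $\bar t$ holds $y_t\in P_t$.
The claim now applies to group $\bar t$ and shows that it holds the triple as well, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (iv), an EFX allocation of the above instance would satisfy $\tau_t\ge r$ for one or both values of $t$.
Lemmas~\ref{lem:one} and~\ref{lem:both} exclude these possibilities.
This proves the theorem for $m=2n+1$, and Observation~\ref{ob:pad} extends it to all larger $m$.
\end{proof}

\section{When $n-2$ Agents Have the Same Cost Function}\label{sec:n-2}
The construction of Section~\ref{sec:main} needs three agents in each group.
With one additional chore, a group of two is enough.

\begin{theorem}\label{thm:n-2}
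Let $n\ge 4$ and $m\ge 2n+2$.
There is an instance with $m$ chores and positive additive costs, in which $n-2$ agents share one cost function and two agents share another, that has no EFX allocation.
\end{theorem}

\paragraph{The instance}
Let $n_1=n-2$, $n_2=2$, and $r=10n$.
Let $|L|=n-1$, $P_1=\{b_1,\ldots,b_n\}$, and $|P_2|=3$, so that there are $2n+2$ chores.
Table~\ref{tab:n-2} lists the costs.
In contrast to Section~\ref{sec:main}, group $2$ finds each chore of $P_1$ cheaper than a large chore.
These costs are spaced apart in order to limit how many of these chores group $2$ can hold.

\begin{table}[htb]
\centering
\begin{tabular}{c|ccccc}
 & $L$ & $b_j$ $(j\le 3)$ & $b_4$ & $b_j$ $(j\ge 5)$ & $P_2$\\ \hline
group $1$ & $r$ & $1$ & $3$ & $5$ & $r+4$\\
group $2$ & $r$ & $5n+4j$ & $5n+16$ & $5n+4j$ & $1$
\end{tabular}
\caption{The cost of each single chore in Section~\ref{sec:n-2}.}
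\label{tab:n-2}
\end{table}

We have $d_1(P_1)=5n-14<r$, and any two chores of $L\cup P_1$ together cost at least $r+12$ to group $2$.
Since $n\ge 4$, we also have
\begin{equation}\label{eq:cheap}
d_2(P_2\cup b_j)\le 9n+3<r \qquad\text{for all } j .
\end{equation}
In particular, this is a two-group instance.

\begin{lemma}\label{lem:two}
In an EFX allocation of this instance, a bundle of group $2$ that contains two chores of $L\cup P_1$ contains nothing else.
\end{lemma}
\begin{proof}
Since $|L\cup P_1|=2n-1$, some bundle contains at most one chore of $L\cup P_1$.
Hence $\tau_2\le r+3<r+12$, and the lemma follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n-2}]
By Observation~\ref{ob:pad}, it is enough to show that the above instance has no EFX allocation.
Suppose that it has one.
By (iv), there are three cases.

\begin{description}
\item[Case 1:] $\tau_2\ge r>\tau_1$.\\
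By (i), group $1$ can hold a chore of $L\cup P_2$ only if it is alone.
By (iii), no chore of $P_2$ is alone.
So group $2$ holds all three chores of $P_2$, and one of its bundles, say $B$, contains at least two of them.
By Lemma~\ref{lem:two}, $B$ contains at most one chore of $L\cup P_1$.
Since $d_2(B)\ge r$, inequality (\ref{eq:cheap}) shows that $B$ contains a large chore.
Hence $\tau_2\ge r+1$ by (i), and no large chore is alone.

It follows that the $n-2$ bundles of group $1$ are subsets of $P_1$, and by (\ref{eq:cheap}) each has at least two chores.
Thus $2(n-2)\le n$.
This forces $n=4$, and the bundles of group $1$ split $\{b_1,b_2,b_3,b_4\}$ into two pairs.
The pair without $b_4$ shows that $\tau_1\le 2<d_1(b_4)$, so the pair with $b_4$ violates (i).

\item[Case 2:] $\tau_1\ge r>\tau_2$.\\
By (iii), every bundle contains a chore of $L\cup P_2$, and such a chore costs at least $r$ to group $1$.
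By (i), group $2$ can hold a large chore only if it is alone.
Suppose that group $2$ holds $b_j$.
The bundle containing $b_j$ then has no large chore, so it meets $P_2$, and by Lemma~\ref{lem:two} it is contained in $P_2\cup b_j$.
By (i) and the definition of $\tau_2$, we conclude that
\begin{equation}\label{eq:window}
d_2(b_j)\le\tau_2\le d_2(b_j)+3 \qquad\text{whenever group $2$ holds } b_j .
\end{equation}
The numbers $d_2(b_j)$ differ from each other by at least $4$, so group $2$ holds at most one chore of $P_1$.
Thus group $1$ holds at least $n-1$ chores of $P_1$ in $n-2$ bundles, and one of these bundles contains two of them.
Hence $\tau_1\ge r+1$ by (i).
So no large chore is alone, and group $1$ holds all of $L$.

At least one bundle of group $2$ is therefore a subset of $P_2$, which gives $\tau_2\le 3$.
By (\ref{eq:window}), group $2$ holds no chore of $P_1$ at all.
Both of its bundles are then nonempty subsets of $P_2$, and one of them is a singleton.
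Therefore $\tau_1\le r+4$.

Group $1$ holds $L\cup P_1$ in $n-2$ bundles.
One of them contains two large chores, and by (i) nothing else.
Also by (i), a chore $b_j$ with $j\ge 5$ shares its bundle with no other chore of $P_1$, which accounts for $n-4$ further bundles.
So $b_1,b_2,b_3,b_4$ all lie in the one remaining bundle, together with a chore of $L\cup P_2$.
After the removal of $b_1$, this bundle still costs at least $r+5>\tau_1$, which violates (i).

\item[Case 3:] $\tau_1\ge r$ and $\tau_2\ge r$.\\
Some bundle has no large chore.
It meets $P_2$ by (iii), and it contains at least two chores of $P_1$ by (\ref{eq:cheap}).
By Lemma~\ref{lem:two} it is held by group $1$, so $\tau_1\ge r+4$ by (i).
Together with (iii), this shows that every bundle has at least two chores.
As there are $2n+2$ chores, the bundles other than pairs are either one bundle of four chores or two triples.

Every bundle contains a chore of $L\cup P_2$.
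For $j\le 4$, the chore $b_j$ is not in a pair: with a large chore the pair would cost at most $r+3<\tau_1$ to group $1$, and with a chore of $P_2$ it would cost less than $r\le\tau_2$ to group $2$.
A bundle of four chores has no room for $b_1,\ldots,b_4$ and a chore of $L\cup P_2$.
So there are two triples, of the form
$$
\{h,b_i,b_j\}\quad\text{and}\quad\{h',b_k,b_4\},\qquad\text{where } \{i,j,k\}=\{1,2,3\} \text{ and } h,h'\in L\cup P_2 .
$$
By Lemma~\ref{lem:two}, group $1$ holds both.
The EFX conditions between their holders give $d_1(h)+1\le d_1(h')+4$ and $d_1(h')+3\le d_1(h)+2$, that is, $1\le d_1(h)-d_1(h')\le 3$.
This is impossible, since $d_1(h),d_1(h')\in\{r,r+4\}$.
\end{description}
Each case is contradictory, which completes the proof.
\end{proof}

\section{Instances with Common Costliest Chores}\label{sec:top}
Let $n\ge 2$.
A set $L$ of $n-1$ chores is a {\it common top set} if $c_i(e)\ge c_i(e')$ for all $i\in N$, $e\in L$, and $e'\in M\setminus L$.
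The agents may disagree arbitrarily within $L$ and within $M\setminus L$.
The instance of Section~\ref{sec:main} has no common top set, and the next theorem shows that this is unavoidable.

\begin{theorem}\label{thm:top}
If an instance with additive costs has a common top set and $m\le 2n+1$, then it has an EFX allocation, and one can be computed in polynomial time.
\end{theorem}

For $m=2n+1$ we use Algorithm~\ref{alg:top}.
It is a small modification of Algorithm~1 of~\cite{KMS}, from which we take the idea of letting the agents reserve cheap chores in one order and insert them in the opposite order.
The change is that one of the initial bundles has two chores.
The common top set makes this bundle acceptable to everybody.

\begin{algorithm}[htb]
\caption{Case of a common top set $L$ and $m=2n+1$}
\label{alg:top}
\begin{algorithmic}[1]
\State $R\leftarrow M\setminus L$
\For{$i=n,n-1,\ldots,1$}
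  \State Let $e_i$ be a chore of minimum $c_i$-cost in $R$, and set $R\leftarrow R\setminus e_i$.
\EndFor
\State Form $n$ bundles: the pair $R$, and $\{e\}$ for each $e\in L$.
\For{$i=1,2,\ldots,n$}
  \State Agent $i$ adds $e_i$ to a bundle whose current $c_i$-cost is minimum.
\EndFor
\State Give each enlarged bundle to the last agent who added a chore to it.
\State Give the other bundles to the other agents, one each, in an arbitrary way.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
By Theorem~\ref{thm:KMS}, we may assume that $m=2n+1$.
Then $|M\setminus L|=n+2$, so exactly two chores remain in $R$ after the first loop.
Each agent enlarges only one bundle, so distinct enlarged bundles go to distinct agents, and the output is an allocation.

Suppose that agent $i$ receives an enlarged bundle.
This bundle is $B\cup e_i$, where $B$ had minimum $c_i$-cost at her turn in the second loop.
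Each chore of $B$ either lies in $L$ or was still available when $e_i$ was chosen.
So $e_i$ is a cheapest chore of $B\cup e_i$ for agent $i$, and the removal of any chore leaves her a cost of at most $c_i(B)$.
Bundles only grow, so every final bundle costs her at least $c_i(B)$.

Suppose that agent $i$ receives a bundle that was never enlarged.
If it is a singleton, her EFX conditions are trivial.
If it is $R$, then the removal of either chore leaves her one chore outside $L$, while every other bundle contains a chore of $L$.
Hence the allocation is EFX.

The algorithm runs in polynomial time once $L$ is known.
To find $L$, let $\theta_i$ be the $(n-1)$-st largest of the costs $c_i(e)$, counted with multiplicity.
The common top sets are exactly the sets of size $n-1$ that contain $\bigcup_i\{e\mid c_i(e)>\theta_i\}$ and are contained in $\bigcap_i\{e\mid c_i(e)\ge\theta_i\}$.
\end{proof}

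For $n\ge 6$, the bound in Theorem~\ref{thm:top} can be raised by at most one.
This is shown by the construction of He and Tao~\cite{HT} with different costs and fewer chores.

\begin{theorem}\label{thm:topneg}
For every $n\ge 6$, there is an instance with $2n+3$ chores, additive costs with values in $\{1,2n,3n\}$ on single chores, and a common top set, that has no EFX allocation.
\end{theorem}
\begin{proof}
Write $n=n_1+n_2$ with $n_1,n_2\ge 3$.
Let $r=3n$, $|L|=n-1$, and $|P_t|=n_t+2\le n-1$.
A large chore costs $r$ to everybody, and a chore of $P_t$ costs $1$ to group $t$ and $2n$ to group $\bar t$.
This is a two-group instance with $2n+3$ chores and common top set $L$.
Suppose that it has an EFX allocation.

Fewer than $2n$ chores lie outside $P_t$, so some bundle contains at most one of them, and $\tau_t\le r+|P_t|<4n$.
By (i), we obtain the following.
\begin{enumerate}
\item[($*$)] A bundle of group $t$ that contains two chores outside $P_t$ contains nothing else.
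\end{enumerate}
Call a bundle {\it free} if it has no large chore, and let $f\ge 1$ be the number of free bundles.
A free bundle with at most one chore of $P_{\bar t}$ costs at most $2n+|P_t|<r$ to group $t$.
By ($*$), any other free bundle of group $t$ consists of two chores of $P_{\bar t}$, and so it costs $2<r$ to group $\bar t$.
Hence $\min\{\tau_1,\tau_2\}<r$.
By (iv) and symmetry, we may assume that $\tau_1\ge r>\tau_2$.

Every free bundle now contains at least two chores of $P_2$.
By ($*$), it therefore contains at most one chore of $P_1$, whichever group holds it.
Since $|P_2|<2n_2$, some bundle of group $2$ is not free.
By (i), each non-free bundle of group $2$ is a single large chore.
Thus $\tau_1=r$, and by (i) every non-free bundle has at most two chores.
The $n-f$ non-free bundles contain $n-1$ large chores, so exactly $f-1$ of them consist of two large chores, and group $1$ holds these.
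A chore of $P_1$ can lie only in one of the $f$ free bundles or in one of the at most $n_1-(f-1)$ other non-free bundles of group $1$.
Each of these bundles contains at most one chore of $P_1$.
Hence $|P_1|\le n_1+1$, a contradiction.
\end{proof}

\end{document}
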